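# Sharp Deterministic Evaluation Bounds for the Implicit Steps of the Hybrid Relaxed-Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each implicit step of the hybrid relaxed-extragradient method of Ceng, Kien and Wong is an equation $y=P_C(v-\theta Ay)$ in which, after scaling, $A$ is monotone and nonexpansive and $0<\theta<1$. The Banach iteration reduces the error by the factor $\theta$ per evaluation of $A$. We determine, up to absolute constants, how much a deterministic method can improve this factor in the worst case in an infinite-dimensional Hilbert space. If $A$ is given only on $C$, the optimal factor is $\theta-\Theta(\theta^2)$. If $A$ is monotone and nonexpansive on the whole space, it is $\theta-\Theta(\theta^{2\sqrt2-1})$. Both statements hold uniformly for every number of evaluations greater than one. The lower bounds come from two nonlinear examples. The upper bounds are attained by an explicit two-step method, and the irrational exponent arises from the distortion of planar quasiconformal mappings.

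**Key words.** Variational inequality, relaxed-extragradient method, monotone mapping, resolvent, lower complexity bound, quasiconformal mapping.

**AMS subject classifications.** 47H05, 47J25, 65Y20, 30C62

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $A$ from a convex subset of $H$ into $H$ is *monotone* if $\langle Au-Av,u-v\rangle\ge0$ on its domain. It is *$k$-Lipschitz* if $\|Au-Av\|\le k\|u-v\|$ there, and *nonexpansive* if this holds with $k=1$. We write $VI(C,A)$ for the set of $u\in C$ such that $\langle Au,v-u\rangle\ge0$ for all $v\in C$.

Nadezhkina and Takahashi [10] made Korpelevich's extragradient method [8] strongly convergent by adding a hybrid projection step. Ceng, Kien and Wong [4] replaced the two extragradient steps by implicit ones. For nonexpansive self-mappings $S_1,\dots,S_N$ of $C$, used in cyclic order, their scheme is

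$$
\begin{cases}
y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\
t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S_nt_n,\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}\tag{1.1}
$$

**Theorem 1.1** [4, Theorem 3.1]. Suppose that $A:C\to H$ is monotone and $k$-Lipschitz, and that $VI(C,A)$ contains a common fixed point of the $S_i$. Assume $x_0\in C$, $0<\mu_n\le1$, $\mu_n\to1$, $0<a\le\lambda_n\le b<1/k$ and $0\le\alpha_n\le c<1$. Then $x_n$, $y_n$ and $z_n$ converge in norm to the common fixed point in $VI(C,A)$ nearest to $x_0$.

If $\mu_n<1$ and $A$ is divided by $k$, each of the first two lines of (1.1) takes the form

$$
y=P_C(v-\theta Ay),\qquad A\text{ monotone and nonexpansive},\quad 0<\theta<1. \tag{1.2}
$$

Here $\theta=\lambda_n(1-\mu_n)k$, which tends to zero under the hypotheses of Theorem 1.1. In [4, Remark 3.1] these equations are solved by the Banach contraction principle. The corresponding iteration gains a factor $\theta$ per evaluation of $A$ and makes no use of monotonicity. We ask how much monotonicity can add.

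A *method with $m$ evaluations* is a deterministic procedure that receives $\theta$, $C$, $v$ and a starting point $x\in C$. It evaluates $A$ at $m$ adaptively chosen points of its domain and returns a point $w\in H$. All other operations, including projections onto $C$, are free, and no linear span condition is imposed. We consider two classes of problems.

* In the *local class*, $A$ is given only on $C$, as in Theorem 1.1.
* In the *global class*, $A$ is monotone and nonexpansive on all of $H$, as it is after scaling in [4, Theorems 4.3 and 4.4]. The set $C$ is still arbitrary.

Let $E_m^{\rm loc}(\theta)$ and $E_m^{\rm glob}(\theta)$ denote the infimum, over all methods with $m$ evaluations, of the supremum of $\|w-y\|/\|x-y\|$ over all problems of the class with $x\ne y$.

Without monotonicity, the linear rate of the Banach iteration cannot be improved; see Park and Ryu [12] for exact bounds for contractions. With monotonicity, elementary damping gives the factor $\theta/\sqrt{1+\theta^2}=\theta-\Theta(\theta^3)$. In the other direction, the inscribed-disc argument of Azizian, Scieur, Mitliagkas, Lacoste-Julien and Gidel [2] gives the lower bound $\theta/(2+\theta)$ for methods with prescribed coefficients.

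Unconstrained affine examples cannot close this gap. Their linear parts have numerical range in the unit half-disc, whose logarithmic capacity is $4/3^{3/2}\approx0.77$. Polynomial iterations [7], together with Crouzeix's inequality [5], therefore solve them with asymptotic factor at most $(4/3^{3/2}+o(1))\theta$. Nonlinear examples were used by Drori and Taylor [6] to find the optimal rate for gradients of smooth strongly convex functions, and recently by Zhang et al. [15] for higher-order methods for variational inequalities. Neither result determines the rate for (1.2).

We prove that, uniformly in $m\ge2$,

$$
E_m^{\rm loc}(\theta)^{1/m}=\theta-\Theta(\theta^{2}),\qquad
E_m^{\rm glob}(\theta)^{1/m}=\theta-\Theta(\theta^{2\sqrt2-1}).
$$

Both upper bounds are attained, for a suitable $\sigma>0$, by repeating the cycle $x\mapsto x''$ given by

$$
x'=P_C\!\left(\frac{v-\theta Ax+\sigma\theta x}{1+\sigma\theta}\right),\qquad
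x''=P_C\!\left(\frac{v-\theta Ax'+\sigma\theta x'+5\sigma^2\theta^2x}{1+\sigma\theta+5\sigma^2\theta^2}\right). \tag{1.3}
$$

Our analysis of (1.3) uses information about $A$ at points that are never evaluated. Ryu, Taylor, Bergeling and Giselsson [14, Proposition 3] showed that the pairwise monotonicity and Lipschitz inequalities do not capture all such information, and Rubbens, Hendrickx and Taylor [13] studied algebraic strengthenings of conditions of this kind. We use instead a three-point inequality derived from quasiconformal mappings.

## 2. Preliminaries

We use two standard properties of the projection:

$$
\|P_Cz-P_Cz'\|^2+\|(z-z')-(P_Cz-P_Cz')\|^2\le\|z-z'\|^2, \tag{2.1}
$$

$$
y=P_Cz\ \Longrightarrow\ y=P_C(y+t(z-y))\quad\text{for all }t>0. \tag{2.2}
$$

If a segment is divided into finitely many closed pieces, a mapping that is monotone and nonexpansive on each piece has both properties on the whole segment. We fix

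$$
\nu=\frac1{\sqrt2},\qquad K=\frac{1+\nu}{1-\nu}.
$$

**Lemma 2.1.** If $B$ is nonexpansive on the segment $[z_0,z_1]$ and $0\le t\le1$, then

$$
\|B((1-t)z_0+tz_1)-(1-t)Bz_0-tBz_1\|^2\le t(1-t)\big(\|z_0-z_1\|^2-\|Bz_0-Bz_1\|^2\big).
$$

**Proof.** With $w=B((1-t)z_0+tz_1)$, the left side equals

$$
(1-t)\|w-Bz_0\|^2+t\|w-Bz_1\|^2-t(1-t)\|Bz_0-Bz_1\|^2.
$$

Apply nonexpansiveness to the first two terms. □

The next lemma is a special case of the classical distortion theorem for $K$-quasiconformal mappings of the plane.

**Lemma 2.2** [1, Section 3.10]. There is a constant $M_0\ge1$ with the following property. If $f$ is a locally Lipschitz homeomorphism of $\mathbb C$ with $f(0)=0$ and $|f_{\bar w}|\le\nu|f_w|$ almost everywhere, then

$$
|f(w')|\le M_0\max\{t^K,t^{1/K}\}\,|f(w)|,\qquad t=|w'|/|w|,\quad w\neq0 .
$$

From it we derive the three-point inequality. The link between angle conditions on difference quotients and quasiconformality, used in the proof, is known from the theory of $\delta$-monotone mappings; see Kovalev [9].

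**Lemma 2.3.** There is an absolute constant $M\ge1$ with the following property. Let $B:H\to H$ be monotone and nonexpansive with $B0=0$, and define

$$
[x,z]=\langle x,z\rangle-\langle Bx,Bz\rangle+i\big(\langle Bx,z\rangle+\langle x,Bz\rangle\big).
$$

For $x,z\in H$, put $G=\big|[x,x][z,z]\big|^{1/2}$ and $L=\operatorname{Re}([x,x]+[z,z])$. Then

$$
|[x,z]|\le M\,G^{1-\nu}\max\{G,L\}^{\nu}. \tag{2.3}
$$

**Proof.** Let $Q$ be the closed first quadrant of $\mathbb C$. If $[x,z]^2=[x,x][z,z]$, then (2.3) is trivial, so assume otherwise.

*Reduction to the plane.* For a closed subspace $V$, the compression $P_VB|_V$ is monotone and nonexpansive. Compressing to the span of $x,z,Bx,Bz$, we may suppose that $B$ acts on $\mathbb R^d$.

Give $\mathbb C^d$ the complex bilinear form $\zeta\cdot\zeta'=\sum_j\zeta_j\zeta_j'$, and let $\zeta(u)=u+iBu$. Then $[u,u']=\zeta(u)\cdot\zeta(u')$. Writing $\Delta$ for the difference of values at two points, the hypotheses on $B$ say that $\Delta\zeta\cdot\Delta\zeta\in Q$.

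The Gram determinant of $\zeta(x),\zeta(z)$ is nonzero. Hence $\mathbb C^d$ has a basis, orthonormal for the bilinear form, whose first two vectors span the same subspace as $\zeta(x),\zeta(z)$. Write the coordinate vector of $\zeta(u)$ in this basis as $X(u)+iY(u)$, with $X(u),Y(u)\in\mathbb R^d$. Then

$$
\|\Delta Y\|\le\|\Delta X\|,\qquad\langle\Delta X,\Delta Y\rangle\ge0 .
$$

In particular, $\|\Delta u\|\le\|\Delta\zeta\|\le\mathrm{const}\cdot\|\Delta X\|$. Thus the continuous map $X$ is injective and has closed range. Its range is open by invariance of domain, so $X$ is bijective.

The mapping $Y\circ X^{-1}$ is therefore monotone and nonexpansive on $\mathbb R^d$ and vanishes at zero. Its compression to $\mathbb R^2$ gives the same three brackets at $X(x),X(z)$ as $B$ gives at $x,z$. So we may take $d=2$.

*The planar case.* Identify $\mathbb R^2$ with $\mathbb C$. By continuity, it suffices to treat $(1-\varepsilon)B$, so assume that $B$ is a strict contraction. Then $\xi(u)=u+iBu$ and $\eta(u)=u-iBu$ are bi-Lipschitz homeomorphisms of $\mathbb C$, and

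$$
2[x,z]=\xi(x)\overline{\eta(z)}+\xi(z)\overline{\eta(x)},\qquad
\Delta\xi\,\overline{\Delta\eta}\in Q .
$$

All difference quotients of $f=\xi\circ\eta^{-1}$ thus lie in $Q$. At a point of differentiability, the circle with center $f_w$ and radius $|f_{\bar w}|$ lies in $Q$. This gives $|f_{\bar w}|\le\nu|f_w|$, so Lemma 2.2 applies.

Let $w=\eta(x)$ and $w'=\eta(z)$, both nonzero, and put

$$
t=\frac{|w'|}{|w|},\qquad s=\frac{|f(w')|}{|f(w)|},\qquad
D=|f(w)\bar w|,\qquad \tau=\frac{\operatorname{Re}(f(w)\bar w)}D .
$$

Then $G=D\sqrt{st}$, $0\le D\tau\le L$, and $2|[x,z]|\le D(s+t)$.

Interchanging $x$ and $z$ if necessary, assume $t\le1$. If $s<t$, replace $f$ by $u\mapsto\overline{f^{-1}(\bar u)}$ and replace $w,w'$ by $\overline{f(w)},\overline{f(w')}$. This keeps the difference quotients in $Q$, preserves $D$ and $\tau$, and exchanges $s$ and $t$. Hence we may assume $t\le\min\{s,1\}$.

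The map $\varphi(u)=f(uw)\bar w/D$ has difference quotients in $Q$, and $\varphi(0)=0$, $|\varphi(1)|=1$, $\operatorname{Re}\varphi(1)=\tau$. Let

$$
r=\max\{t,\tau\}\le1,\qquad u=\frac r4e^{-i\pi/4}.
$$

Since $\varphi(u)\in uQ$, we have $\operatorname{Re}\varphi(u)\ge\nu|\varphi(u)|$. The inequality $\operatorname{Re}\big((\varphi(1)-\varphi(u))(1-\bar u)\big)\ge0$ now gives

$$
(\nu-r/4)|\varphi(u)|\le\tau+r/4,
$$

so $|\varphi(u)|\le3r$. Applying Lemma 2.2 to $\varphi$ at $u$ and $w'/w$, we get

$$
s\le Mr(t/r)^{1/K},\qquad M=3\cdot4^KM_0 .
$$

Multiply by $s^{1/K}$ and raise to the power $K/(K+1)$. This yields $s\le Mr^\nu(st)^{(1-\nu)/2}$. Since $|[x,z]|\le Ds$ and $Dr\le\max\{G,L\}$, we obtain (2.3). □

For the lower bounds, let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Put $V_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $V_0=\{0\}$. Fix an orthogonal decomposition $H=\bigoplus_{j\ge1}H_j$ into infinite-dimensional closed subspaces. For $0<\rho<1$, let

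$$
y^*=\sum_{j\ge1}\rho^je_j,\qquad
Z_\rho=\{z\in\ell^2:|z_j|\le\rho^j\ \forall j\},\qquad
C_\rho=\{z\in H:\|P_{H_j}z\|\le\rho^j\ \forall j\}.
$$

Let $(Z,C)$ be either $(Z_\rho,C_\rho)$ or $(\ell^2,H)$. We call $F:Z\to\ell^2$ a *chain* if $F(Z\cap V_j)\subset V_{j+1}$ for all $j\ge0$. If $U:\ell^2\to H$ is a linear isometry with $Ue_j\in H_j$ for all $j$, then $U^*C\subset Z$, and $UFU^*:C\to H$ inherits monotonicity and the Lipschitz constant of $F$.

The last lemma is the resisting-oracle argument of Nemirovsky and Yudin [11], in the chain form used in [3, 6].

**Lemma 2.4.** Let $F$ be a chain. For every deterministic procedure that evaluates a mapping at $m$ points of $C$, there is an isometry $U$ as above such that the output $w$ of the procedure on $UFU^*$ satisfies

$$
\|w-Uy^*\|\ge\rho^m\|Uy^*\|.
$$

**Proof.** When the $j$th point $q_j$ is submitted, choose a unit vector $u_j\in H_j$ orthogonal to $q_1,\dots,q_j$. Put $\hat q_j=\sum_{l<j}\langle q_j,u_l\rangle e_l$, and answer with $\sum_{l\le j}(F\hat q_j)_l\,u_l$.

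After $w$ is returned, choose unit vectors $u_j\in H_j$, $j>m$, orthogonal to $q_1,\dots,q_m,w$. Set $Ue_j=u_j$. Then $U^*q_j=\hat q_j\in V_{j-1}$, so every answer equals $UFU^*q_j$. Finally, $U^*w\in V_m$, and

$$
\|w-Uy^*\|\ge\|U^*w-y^*\|\ge\operatorname{dist}(y^*,V_m)=\rho^m\|y^*\|. \qquad\square
$$

## 3. Optimal Rate Theorem

**Theorem 3.1.** There are absolute constants $c_1,c_2>0$ such that, for every infinite-dimensional real Hilbert space $H$, every $\theta\in(0,1)$ and every $m\ge2$, the optimal deterministic errors satisfy

$$
\left(\frac{\theta}{1+15\theta}\right)^m\le E_m^{\rm loc}(\theta)\le\left(\frac{\theta}{1+c_1\theta}\right)^m, \tag{3.1}
$$

$$
\left(\frac{\theta}{1+c_2\theta^{2\sqrt2-2}}\right)^m\le E_m^{\rm glob}(\theta)\le\left(\frac{\theta}{1+c_1\theta^{2\sqrt2-2}}\right)^m. \tag{3.2}
$$

The lower bounds also hold for $m=1$, and the one in (3.2) holds with $C=H$. The methods giving the upper bounds evaluate $A$ only in $C$.

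**Remark 3.1.** For small $\theta$, the upper bound in (3.2) is smaller than the lower bound in (3.1). Thus knowing that $A$ has a monotone nonexpansive extension to $H$ improves the optimal rate, even if the extension cannot be evaluated.

**Proof of Theorem 3.1.** Steps 1–3 give the upper bounds, Step 4 gives the local lower bound, and Steps 5–7 give the global one.

**Step 1.** We reduce the estimate

$$
\|x''-y\|^2\le\theta^4(1-\sigma^2)\|x-y\|^2 \tag{3.3}
$$

for the cycle (1.3), with $0<\sigma\le1/40$, to a bound on one cross term.

If $x=y$, then $x'=x''=y$ by (2.2). Otherwise, let $d=\|x-y\|$ and $Bz=(A(y+dz)-Ay)/d$. The mapping $B$ is monotone and nonexpansive on a convex set, and $B0=0$. Put

$$
e=\frac{x-y}d,\qquad e'=\frac{x'-y}{\theta d},\qquad a=Be,\qquad a'=\frac{B(\theta e')}\theta,
$$

$$
u=\frac{\sigma e-a}{1+\sigma\theta},\qquad u'=\sigma e'-a'.
$$

By (2.1) and (2.2),

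$$
\|e'\|^2+\|e'-u\|^2\le\|u\|^2,\qquad
\|x''-y\|\le\theta^2d\,\|u'+5\sigma^2e\| .
$$

The numbers

$$
l=1-\|a\|^2,\quad l'=\|e'\|^2-\|a'\|^2,\quad
\beta=2\langle a,e\rangle,\quad\beta'=2\langle a',e'\rangle
$$

are nonnegative, and

$$
\|u\|^2\le1+\sigma^2-l-\sigma\beta,\qquad
\|u'\|^2=(1+\sigma^2)\|e'\|^2-l'-\sigma\beta' .
$$

In particular, $\|a'\|\le\|e'\|\le1.1$. With

$$
\Lambda=l+l'+\sigma(\beta+\beta')+\|e'-u\|^2,
$$

we get $\|u'\|^2\le(1+\sigma^2)^2-\Lambda$. Consequently,

$$
\|u'+5\sigma^2e\|^2\le1+4\sigma^2-\Lambda+10\sigma^2\langle u',e\rangle. \tag{3.4}
$$

If $\Lambda\ge16\sigma^2$, then (3.3) follows because $\|u'\|\le1.1$. Otherwise, since $\|u+a\|\le2\sigma$, we have

$$
l+l'\le16\sigma^2,\qquad\beta+\beta'\le16\sigma,\qquad\|e'+a\|\le6\sigma. \tag{3.5}
$$

Put $\kappa=\langle a,e'\rangle+\langle a',e\rangle$. Under (3.5),

$$
\langle u',e\rangle\le2\sigma-\kappa+\langle a,e'\rangle
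\le-1-\kappa+8\sigma+16\sigma^2\le-\tfrac34-\kappa .
$$

By (3.4), estimate (3.3) is proved once we show that (3.5) implies $\kappa\ge-1/4$.

**Step 2.** We claim that (3.3) holds in the local class for $\sigma=c\sqrt\theta$, where $c=10^{-4}$.

Assume (3.5), and let $b=B(\theta e)/\theta$. Lemma 2.1 gives $\|b-a\|^2\le l/\theta\le16c^2$. Thus $\|b+e'\|\le10c$, and

$$
1-\|b\|^2+l'\le9c,\qquad
-\langle e,e'\rangle\le6c+\beta/2\le14c,\qquad
\langle b,a'\rangle\le\langle b+e',a'\rangle\le11c .
$$

It follows that

$$
\|e-e'\|^2-\|b-a'\|^2=1-\|b\|^2+l'-2\langle e,e'\rangle+2\langle b,a'\rangle\le64c .
$$

Let $\tilde b=B(\theta(e+e')/2)/\theta$. Another application of Lemma 2.1 gives $\|2\tilde b-b-a'\|\le8\sqrt c$. By monotonicity and $\|e+e'\|\le3$,

$$
0\le\langle2\tilde b,e+e'\rangle
\le\kappa+\frac{\beta+\beta'}2+3(8\sqrt c+4c)
\le\kappa+20c+24\sqrt c<\kappa+\frac14 .
$$

All points used belong to the domain of $B$, by convexity. The claim follows.

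**Step 3.** We claim that (3.3) holds in the global class for $\sigma=c\,\theta^{\sqrt2-1}$, where $c=1/(68M)$.

Assume (3.5), and apply Lemma 2.3 to $e$ and $\theta e'$. Here

$$
[e,e]=l+i\beta,\qquad[\theta e',\theta e']=\theta^2(l'+i\beta'),\qquad
\operatorname{Im}[e,\theta e']=\theta\kappa .
$$

Hence $G\le17\sigma\theta$ and $L\le16\sigma^2$. Since $(\sqrt2-1)(1+\nu)=\nu$, we obtain

$$
|\kappa|\le17M\max\{\sigma,\sigma^{1+\nu}\theta^{-\nu}\}\le17Mc=\tfrac14,
$$

which proves the claim.

In either class, perform $\lfloor m/2\rfloor\ge m/3$ cycles, followed by one Banach step if $m$ is odd. The relative error is at most

$$
\theta^m(1-\sigma^2)^{m/6}\le\left(\frac\theta{1+\sigma^2/6}\right)^m .
$$

This gives both upper bounds.

**Step 4.** Let $\rho=\theta/(1+15\theta)$, so that $\rho<1/15$. We claim that there is a monotone nonexpansive chain $F:Z_\rho\to\ell^2$ such that

$$
-\theta(Fy^*)_j\ge\rho^j\qquad(j\ge1). \tag{3.6}
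$$

Let $\chi(s)$ equal $1$ on $[0,1]$, $\cos^2((s-1)/4)$ on $[1,1+2\pi]$, and $0$ for larger $s$. Define $h:\mathbb R\to\mathbb R$ by

$$
h(0)=0,\qquad h'(s)=\max\Big\{0,\ 1-\exp\frac{s-1+8\rho}{4\rho}\Big\}.
$$

Both functions have Lipschitz derivatives. Wherever the derivatives exist,

$$
\chi'^2\le1-\chi,\quad|\chi'|\le\tfrac14,\quad|\chi''|\le\tfrac18,\quad
0\le h'\le1,\quad0\le-h''\le\frac{1-h'}{4\rho}.
$$

Moreover, $|h|\le1$ on $[-1,1]$, $h$ is constant on $[1-8\rho,\infty)$, and $h(1)\ge1-12\rho$.

For $j\ge1$ and $z\in\ell^2$, set

$$
r_j(z)=\|P_{V_{j-1}}(z-y^*)\|,\qquad
g_j(z)=\rho^j\chi\big(r_j(z)/\rho^j\big)\,h\big(z_j/\rho^j\big),
$$

$$
\Phi_j(z)=-g_j(z)e_{j+1}+(z_{j+1}-\rho^{j+1})\nabla g_j(z).
$$

*The derivative of one term.* We work on $Z_\rho$ and omit the arguments of $\chi$ and $h$. We have $\nabla g_j\in V_j$ and

$$
\|\nabla g_j\|^2=\chi'^2h^2+\chi^2h'^2\le1-\chi(1-h').
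$$

Thus $\|\nabla g_j\|\le1-\chi(1-h')/2$. Almost everywhere in the first $j$ coordinates,

$$
\nabla^2g_j=\rho^{-j}(\chi h''e_je_j^T+W).
$$

Here $W=0$ if $s=r_j/\rho^j<1$. Otherwise, with the unit vector $q=\nabla r_j\in V_{j-1}$,

$$
W=\chi'h'(qe_j^T+e_jq^T)+h\Big(\chi''qq^T+\frac{\chi'}s(P_{V_{j-1}}-qq^T)\Big).
$$

In both cases $\|W\|\le1/2$. Now

$$
D\Phi_j=\big(\nabla g_j\,e_{j+1}^T-e_{j+1}\nabla g_j^T\big)+(z_{j+1}-\rho^{j+1})\nabla^2g_j,
$$

and $-2\rho^{j+1}\le z_{j+1}-\rho^{j+1}\le0$. So $D\Phi_j$ is the sum of a skew operator of norm $\|\nabla g_j\|$, a positive semidefinite operator of norm at most $\chi(1-h')/2$, and an operator of norm at most $\rho$. Therefore

$$
\|D\Phi_j\|\le1+\rho,\qquad\langle D\Phi_j\,w,w\rangle\ge-\rho\|w\|^2. \tag{3.7}
$$

*The sum of the terms.* Let $O_j=\{z\in\ell^2:r_j(z)<8\rho^j\}$; thus $O_1=\ell^2$. Since $1+2\pi<8$, the map $\Phi_j$ vanishes near every point outside $O_j$. If $z\in O_j$ and $l<j$, then $r_l(z)<\rho^l$ and $z_l>(1-8\rho)\rho^l$. Hence $\Phi_l$ is constant on the open set $O_j$.

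At any point, therefore, at most one term of a partial sum $\Phi_1+\dots+\Phi_n$ fails to be locally constant. This partial sum is locally Lipschitz and depends only on $n+1$ coordinates. Its derivative satisfies (3.7) almost everywhere on the box $Z_\rho\cap V_{n+1}$. It is thus $(1+\rho)$-Lipschitz on $Z_\rho$, and it becomes monotone when $\rho I$ is added.

Since $\|\Phi_j\|\le2\rho^j$ on $Z_\rho$, the series converges uniformly, and

$$
Fz=\frac1{1+2\rho}\Big(\rho z-e_1+\sum_{j\ge1}\Phi_j(z)\Big)
$$

is monotone and nonexpansive on $Z_\rho$.

*The chain property.* Let $z\in Z_\rho\cap V_n$. For $j\le n$, we have $\Phi_j(z)\in V_{n+1}$. The same holds for $j=n+1$, because $g_{n+1}(z)=0$. For $j\ge n+2$, we have $r_j(z)\ge\rho^{j-1}>8\rho^j$, so $\Phi_j(z)=0$. Thus $F$ is a chain.

*The solution.* Since $\Phi_j(y^*)=-\rho^jh(1)e_{j+1}$, for every $j\ge1$ we have

$$
-\theta(Fy^*)_j\ge\theta\rho^{j-1}\frac{1-13\rho}{1+2\rho}
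\ge\theta\rho^{j-1}(1-15\rho)=\rho^j .
$$

This proves the claim.

Take $C=C_\rho$, $v=x=0$ and $A=UFU^*$. The projection onto $C_\rho$ acts separately in each $H_j$, so (3.6) shows that $Uy^*$ solves (1.2). Lemma 2.4 gives the lower bound in (3.1).

**Step 5.** Let $0<\sigma\le1/24$ and $\omega_*=\sigma+i(1-2\sigma^2)$. For $w\in\mathbb C$, write $\delta(w)=\min\{\operatorname{Re}w,1-|w|\}$. We claim that there is a continuous, piecewise smooth curve $\omega:[0,T]\to\mathbb C$ with $\omega(0)=\omega(T)=\omega_*$ and $\omega(T_1)=1/2$ for some $T_1$, such that

$$
\tfrac12|\dot\omega|\le\delta\big(\omega+\tfrac12\dot\omega\big),\qquad
T\le(1+\sqrt2)\log\frac1\sigma+T_0, \tag{3.8}
$$

where $T_0>0$ is an absolute constant.

The curve runs from $\omega_*$ to $1/2$ along three segments, and returns along the same segments at different speeds. We use

$$
1-|\beta+i(1-l)|\ge l-\tfrac12(l^2+\beta^2), \tag{3.9}
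$$

which follows from $1-|w|\ge(1-|w|^2)/2$.

*First segment.* Let $\omega=\sigma+i(1-l)$ with $2\sigma^2\le l\le\sigma$, and put $\hat l=l+\dot l/2$. On the way out, take $\dot l=\sigma$. Then $\hat l\le3\sigma/2$, so

$$
\hat l-\tfrac12(\hat l^2+\sigma^2)\ge\hat l-2\sigma^2\ge\tfrac12|\dot l| .
$$

On the way back, take $\dot l=-(l-\sigma^2)$. Then $0<\hat l\le\sigma$, so

$$
\hat l-\tfrac12(\hat l^2+\sigma^2)\ge\hat l-\sigma^2=\tfrac12|\dot l| .
$$

In both directions $|\dot l|/2\le\sigma$, and (3.9) gives the speed condition in (3.8). The two passages take total time at most $1+\log(1/\sigma)$.

*Second segment.* Let $\omega=s+i(1-s)$ with $\sigma\le s\le1/24$. Take

$$
\dot s=\frac{s-12s^2}{\nu-1/2}\ \text{ on the way out},\qquad
\dot s=-\frac{s-12s^2}{\nu+1/2}\ \text{ on the way back}.
$$

In both cases $\hat s=s+\dot s/2$ satisfies $0<\hat s\le(2+\sqrt2)s$. Hence

$$
\tfrac12|\dot\omega|=\nu|\dot s|=\hat s-12s^2\le\hat s-\hat s^2\le\delta\big(\omega+\tfrac12\dot\omega\big).
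$$

The two passages take total time

$$
2\nu\int_\sigma^{1/24}\frac{ds}{s-12s^2}\le\sqrt2\log\frac1\sigma .
$$

*Third segment.* On the segment from $(1+23i)/24$ to $1/2$, the $1$-Lipschitz function $\delta$ has a positive minimum $\delta_0$. Traverse it in both directions at speed $\delta_0$. The speed condition holds, and the time does not depend on $\sigma$. This proves the claim.

**Step 6.** We use this curve to pass from a near-rotation in one coordinate plane to a near-rotation in the next. The construction is modeled on the radial stretchings of quasiconformal theory [1].

Put

$$
\sigma=(2e^{T_0}\theta)^{\sqrt2-1},\qquad
\rho=\frac{\theta(1-2\sigma^2)}{1+\theta\sigma}.
$$

Assume for now that $\theta\le\theta_0$, where $\theta_0$ is the value for which $\sigma=1/24$. By (3.8), $2\rho e^T\le1$. Since $\theta\le\sigma$, we also have

$$
\rho\ge\frac\theta{1+4\sigma^2}. \tag{3.10}
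$$

Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{e_j,e_{j+1}\}$, and let $J_j=e_je_{j+1}^T-e_{j+1}e_j^T$. For $w\in\mathbb C$, define

$$
R_j(w)=\tfrac12(I-\Pi_j)+(\operatorname{Re}w)\Pi_j+(\operatorname{Im}w)J_j,\qquad N_j=R_j(\omega_*).
$$

These operators are tridiagonal, and $R_j(1/2)=I/2$ for every $j$. Extend $\omega$ by the value $\omega_*$ outside $[0,T]$. Set $\Psi_j0=0$ and, for $z\ne0$,

$$
\Psi_jz=\begin{cases}R_{j+1}(\omega(t))z,&t\le T_1,\\ R_j(\omega(t))z,&t\ge T_1,\end{cases}
\qquad t=\log\frac{\|z\|}{2\rho^{j+1}} .
$$

Then $\Psi_j$ is continuous, and

$$
\Psi_jz=N_{j+1}z\quad\text{if }\|z\|\le2\rho^{j+1},\qquad
\Psi_jz=N_jz\quad\text{if }\|z\|\ge\rho^j. \tag{3.11}
$$

We claim that $\Psi_j$ is monotone and nonexpansive on $\ell^2$.

It is linear near zero. At any other point off finitely many spheres, let $q=z/\|z\|$, let $l\in\{j,j+1\}$ be the index in use, and put $\dot R=(\operatorname{Re}\dot\omega)\Pi_l+(\operatorname{Im}\dot\omega)J_l$. Then

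$$
D\Psi_j(z)=R_l(\omega)+\dot R\,qq^T
=R_l\big(\omega+\tfrac12\dot\omega\big)+\tfrac12\dot R\,(2qq^T-I).
$$

Write $\delta=\delta(\omega+\dot\omega/2)$, and note that $\delta\le1/2$. In the last expression, the first operator has norm at most $1-\delta$ and symmetric part at least $\delta I$. The second has norm $|\dot\omega|/2\le\delta$, because $2qq^T-I$ is orthogonal. So the derivative is monotone and has norm at most one. A segment meets each sphere in at most two points, and integration along segments proves the claim.

**Step 7.** We claim that there is a monotone nonexpansive chain $F:\ell^2\to\ell^2$ with $y^*+\theta Fy^*=0$.

Put $y^j=P_{V_j}y^*$, and define

$$
F_0=N_1,\qquad F_jz=F_{j-1}z+(\Psi_j-N_j)(z-y^j)\quad(j\ge1).
$$

We show by induction that $F_j$ is monotone and nonexpansive, and that it is affine with linear part $N_{j+1}$ on the ball $\|z-y^j\|\le2\rho^{j+1}$. This is clear for $j=0$.

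For $j\ge1$, the ball $\|z-y^j\|\le\rho^j$ is contained in the ball $\|z-y^{j-1}\|\le2\rho^j$. By the induction hypothesis and (3.11),

$$
F_jz=\begin{cases}F_{j-1}y^j+\Psi_j(z-y^j),&\|z-y^j\|\le\rho^j,\\ F_{j-1}z,&\|z-y^j\|\ge\rho^j.\end{cases}
$$

Splitting a segment at the separating sphere shows that $F_j$ is monotone and nonexpansive. The affine property follows from (3.11).

Since $\|F_jz-F_{j-1}z\|\le2\rho^j$, the maps $F_j$ converge uniformly to a monotone nonexpansive map $F_\infty$. If $z\in V_n$ and $j>n$, then $\|z-y^j\|\ge\rho^j$. Hence $F_\infty=F_n$ on $V_n$. As every $R_j(w)$ is tridiagonal, $F_\infty$ is a chain.

Moreover, $F_\infty0=0$ and

$$
F_\infty y^j-F_\infty y^{j-1}=\rho^jN_je_j=\rho^j\big(\sigma e_j-(1-2\sigma^2)e_{j+1}\big).
$$

By the choice of $\rho$,

$$
(I+\theta F_\infty)y^j-(I+\theta F_\infty)y^{j-1}=(1+\theta\sigma)(\rho^je_j-\rho^{j+1}e_{j+1}).
$$

Summation gives $(I+\theta F_\infty)y^*=(1+\theta\sigma)\rho e_1$. Thus

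$$
F=F_\infty-\theta^{-1}(1+\theta\sigma)\rho e_1
$$

has the claimed properties.

Take $C=H$, $v=x=0$ and $A=UFU^*$. The solution of (1.2) is $Uy^*$, so Lemma 2.4 and (3.10) give the lower bound in (3.2) for $\theta\le\theta_0$.

For $\theta_0<\theta<1$, multiply the chain constructed for $\theta_0$ by $\theta_0/\theta$. This gives the lower bound $\rho_0^m$, where $\rho_0$ is the value of $\rho$ at $\theta_0$. It implies (3.2) once $c_2\ge1/\rho_0$. □

## 4. Applications

In the first line of (1.1), the vector $v$ itself depends on $A$. The bounds remain valid for that equation, and the examples can be chosen to satisfy the hypotheses of Theorem 1.1 with $S_i=I$.

**Theorem 4.1.** Fix $k>0$, $\lambda\in(0,1/k)$ and $\mu\in(0,1)$, and put $\theta=\lambda(1-\mu)k$. Consider the equation

$$
y_0=P_C(x_0-\lambda\mu Ax_0-\lambda(1-\mu)Ay_0), \tag{4.1}
$$

where $x_0\in C$, $A$ is monotone and $k$-Lipschitz, and $VI(C,A)\ne\emptyset$. For deterministic methods using $m\ge2$ evaluations of $A$ in total, the optimal worst-case value of $\|w-y_0\|/\|x_0-y_0\|$ satisfies (3.1) if $A$ is given only on $C$. It satisfies (3.2) if $A$ is monotone and $k$-Lipschitz on $H$.

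**Proof.** The first evaluation in the cycle (1.3), started at $x_0$, also determines $v=x_0-\lambda\mu Ax_0$. The upper bounds therefore follow from Theorem 3.1 applied to $A/k$.

For the lower bounds, let $F$ be the chain of Step 4 or Step 7. Since $F0\in V_1$, the map $\tilde F=k(F-\mu F0)$ is again a chain, and

$$
\lambda\mu\tilde F0+\lambda(1-\mu)\tilde Fz=\theta Fz .
$$

For $x_0=0$ and $A=U\tilde FU^*$, the solution of (4.1) is thus $Uy^*$, and Lemma 2.4 applies.

It remains to check that $VI(C,A)\ne\emptyset$. In the local example, $A$ is continuous and monotone on the bounded set $C_\rho$, so a solution exists. In the global example, $\tilde F$ differs by a bounded map from a positive multiple of the strongly monotone operator $N_1$. Being continuous, monotone and coercive, it has a zero $z$, and $Uz$ is a zero of $A$. □

Theorem 3.1 also determines the proportion of evaluations that can be saved at high accuracy.

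**Theorem 4.2.** Let $0<\theta\le1/2$. Put $p=1$ in the local class and $p=2\sqrt2-2$ in the global class. Let $m(\varepsilon)$ be the least $m$ with $E_m(\theta)\le\varepsilon$ in that class, and let

$$
m_B(\varepsilon)=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\theta)}\right\rceil
$$

be the corresponding number of Banach steps. As $\varepsilon\to0$, every limit point of $1-m(\varepsilon)/m_B(\varepsilon)$ lies between two positive absolute multiples of $\theta^p/\log(1/\theta)$.

**Proof.** We may assume $c_2\ge15$. By Theorem 3.1,

$$
\frac{\log(1/\varepsilon)}{\log(1/\theta)+\log(1+c_2\theta^p)}
\le m(\varepsilon)\le
2+\frac{\log(1/\varepsilon)}{\log(1/\theta)+\log(1+c_1\theta^p)} .
$$

Divide by $m_B(\varepsilon)$ and let $\varepsilon\to0$. □

**Remark 4.1.** These results concern the cost of solving the implicit equations to a prescribed accuracy, not the number of outer iterations of (1.1). The best constants in the second-order terms, and the corresponding bounds for randomized methods, are not determined here.
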